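# Conservation Laws for Finite Classes of Bayesian Partial Models

Claude

*Autonomous unpublished manuscript*

## 1 Bayesian Updating

Take a finite set of theories $N=\{1,\dots,n\}$, and let $\Delta$ be the set of positive weight vectors $w$ that sum to 1. If theory $i$ gave probability $\ell_i>0$ to the latest observation, Bayes' rule adds $\ln(\ell_i/\ell_j)$ to each log-odds $\ln(w_i/w_j)$.

A dataset therefore determines a map from priors to posteriors, and these maps are just the translations of the log-odds. The order of the likelihoods is irrelevant, and two learners who start a certain distance apart in log-odds stay that far apart.

We ask which maps arise when theories may abstain. For finitely many theories and positive likelihoods, we show that every such map conserves volume in log-odds. We then determine exactly when this is the only law, allowing arbitrary likelihood ratios among the theories that do predict. One exception is unexpected: an odd number of theories that overlap in a ring also conserve a symplectic form.

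## 2 Partial Theories

We follow Burgess and Cohen (*Convergence Guarantees for Bayesian Partial Models*). An *observation* is a pair $(S,\ell)$, where $S\subseteq N$ is the set of active theories and $\ell\in(0,\infty)^S$ lists their likelihoods, up to a common factor. Write $w_S=\sum_{i\in S}w_i$. The update is

$$w_i\longmapsto\begin{cases}w_i\,\ell_i\,\dfrac{w_S}{\sum_{j\in S}w_j\ell_j}&\text{if }i\in S,\\[2mm] w_i&\text{otherwise.}\end{cases}$$

This is also the specialists update of Freund, Schapire, Singer and Warmuth (STOC 1997), which Chernov and Vovk (ALT 2009) reduce to ordinary aggregation. Those papers concern the accuracy of forecasts, as do the treatments of incomplete models by Kosoy (arXiv:1705.04630) and Kusum (arXiv:2611.14454). We know of no earlier description of the maps from priors to posteriors.

Order now matters. Start with three equal weights, and observe likelihoods $(3,1)$ on $\{1,2\}$ and then $(3,1)$ on $\{2,3\}$. The posterior is $(\frac12,\frac3{10},\frac15)$. The opposite order gives $(\frac59,\frac5{18},\frac16)$.

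The update commutes with rescaling, so we may use unnormalised weights $x$ and set $\theta=\ln x$. This identifies $\Delta$ with $V=\mathbb R^n/\mathbb R1_N$, of dimension $d=n-1$, where $1_S$ is the indicator vector of $S$. *Volume* means Lebesgue measure on $V$. On $\Delta$ this is Haldane's measure $dw_1\cdots dw_{n-1}/(w_1\cdots w_n)$.

**Proposition 1:** *Every update is a diffeomorphism of $\Delta$ that preserves orientation and volume. If $n\ge3$ is odd, then*

$$\omega=\sum_{i<j}(-1)^{i+j}\,d\theta_i\wedge d\theta_j$$

*is a symplectic form on $V$. It is preserved by every update whose active set is $N$ or a pair $\{i,i+1\}$, with indices taken mod $n$.*

Updates with the same active set compose by multiplying likelihoods. So for $a$ supported on $S$, the updates $(S,e^{sa})$, $s\in\mathbb R$, form a flow. In the coordinates $\theta$ its vector field is

$$X_{S,a}=a-\bar a\,1_S,\qquad \bar a=\frac1{x_S}\sum_{i\in S}a_ix_i.$$

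We have

$$\operatorname{div}X_{S,a}\underset{(1)}{=}-\sum_{i\in S}\frac{\partial\bar a}{\partial\theta_i}\underset{(2)}{=}-\sum_{i\in S}\frac{x_i(a_i-\bar a)}{x_S}\underset{(3)}{=}0.$$

In (1) we may compute on $\mathbb R^n$, because the field is invariant along $1_N$. Step (2) is differentiation, and (3) is the definition of $\bar a$. This proves the first claim.

For odd $n$, substitution gives $\omega(1_N,\cdot)=0$ and $\omega(1_{\{i,i+1\}},\cdot)=d\theta_i-d\theta_{i+1}$, including when $i=n$. Thus $\omega$ descends to a nondegenerate form on $V$. The field $X_{N,a}$ is constant on $V$. For $S=\{i,i+1\}$, the function $\bar a$ depends only on $\theta_i-\theta_{i+1}$. In both cases $\omega(X_{S,a},\cdot)$ is closed, so the flow preserves $\omega$. ∎

Conservation of volume is familiar for certain continuous-time replicator equations (Akin and Losert, J. Math. Biol. 1984; Hofbauer, J. Math. Biol. 1996), and discretising them can destroy it (Cheung and Piliouras, COLT 2019). Here it is exact for every observation. One consequence needs no true theory in the class.

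**Proposition 2:** *Suppose observations are drawn i.i.d. from a finite set, and some observation of positive probability has nonconstant $\ell$. Then for almost every prior, almost surely, for every $\delta>0$, the fraction of times at which all weights are at least $\delta$ tends to 0.*

Let $\mathcal Tf=\mathbb E[f\circ g]$, where $g$ is the random update. By Proposition 1 this is an average of unitary operators on $L^2(V)$. So $\mathcal Tf=f$ forces $f\circ g=f$ for every $g$ of positive probability. One such $g$ shifts some $\theta_i-\theta_j$ by a nonzero constant. Then $f^2$ has the same integral over infinitely many disjoint strips, and $f=0$.

Apply the mean ergodic theorem to the indicator of the compact set $\{\min_i w_i\ge\delta\}$. The expected fraction, as a function of the prior, tends to 0 in $L^2$. The fraction itself converges almost everywhere, by Birkhoff's theorem for the measure-preserving map that updates the prior and shifts the data. Its limit must therefore be 0. It suffices to consider rational $\delta$. ∎

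## 3 Research Question

Is volume the only thing that partial updating conserves? The answer depends on which theories can be active together.

Fix $n\ge3$ and a family $\mathcal S$ of possible active sets. We assume each has at least two members, since a lone active theory is never updated. A *dataset* is a finite ordered list of observations $(S,\ell)$ with $S\in\mathcal S$ and $\ell$ arbitrary. The maps that datasets induce form a group $G$, because $(S,1/\ell)$ undoes $(S,\ell)$. A smooth diffeomorphism of $\Delta$ is *attainable* if it is a limit of members of $G$, uniformly on compact sets.

One fixed class of theories over a finite alphabet suffices to approximate all of $G$. Use symbols $(S,i,b)$ with $i\in S\in\mathcal S$ and $b\in\{0,1\}$. After such a symbol the theories in $S$ are active, and they predict the next pair $(S',i')$ uniformly. Independently of that pair, theory $i$ gives probability $\frac23$ to the next bit being 1, and the others give $\frac12$. Products of the resulting likelihood ratios $\frac43$ and $\frac23$ are dense in $(0,\infty)$.

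Two sets *cross* if they intersect and neither contains the other. Three features of $\mathcal S$ turn out to matter.

- A *cluster* is a set $M\subset N$ with $2\le|M|<n$ that crosses no member of $\mathcal S$.
- A *balance* is a nonzero $m\in\mathbb R^n$ with $\sum_{i\in S}m_i=0$ for all $S\in\mathcal S$.
- $\mathcal S$ is a *ring* if the theories can be numbered so that every active set other than $N$ is a pair $\{i,i+1\}$ mod $n$. We then use that numbering.

**Theorem 1:** *Let $n\ge3$.*

*(a) If $\mathcal S$ has a cluster or a balance, some diffeomorphism that preserves orientation and volume is not attainable.*

*(b) If $\mathcal S$ has neither and is a ring, then $n$ is odd, and the attainable diffeomorphisms are exactly those that preserve $\omega$.*

*(c) If $\mathcal S$ has neither and is not a ring, the attainable diffeomorphisms are exactly those that preserve orientation and volume.*

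When $n=3$, the form $\omega$ is just oriented area. So volume and orientation are the only constraints precisely in case (c) and in case (b) with $n=3$. If every active set is a pair, case (b) consists of the odd cycles, and case (c) consists of all other connected non-bipartite graphs. We do not describe the full attainable set in case (a).

The proof builds maps out of shears, an idea due to Andersén (1990) and Andersén and Lempert (Invent. Math. 1992) in complex analysis. Its last step in case (c), which spreads one module of fields by isotropy and transitivity, follows Kaliman and Kutzschebauch's work on the density and volume density properties. Our task is to find shears inside the update rule, to identify the linear group they generate, and to produce that module.

Some notation first. Smooth functions and vector fields carry the topology of uniform convergence of all derivatives on compact sets. We write $Y(f)$ for the derivative of $f$ along $Y$. Let $\mathfrak g$ be the closed linear span of the fields $g_*X_{S,a}$ with $g\in G$ and $S\in\mathcal S$. By Proposition 1, its members are divergence-free.

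**Lemma 1:** *The space $\mathfrak g$ is a $G$-invariant Lie algebra. If a smooth path of diffeomorphisms starts at the identity and has all its velocity fields in $\mathfrak g$, then its endpoint is attainable.*

Invariance is immediate. Each spanning field $X$ has a flow $g_s$ in $G$, so $[X,Y]=\lim_{s\to0}(g_s^*Y-Y)/s$ lies in $\mathfrak g$ whenever $Y$ does. Linearity and continuity extend this to all $X\in\mathfrak g$.

Now fix a compact set of starting points and a compact neighbourhood of their trajectories. On that neighbourhood, approximate the velocity field by one that is piecewise constant in time, each piece being a finite combination of spanning fields. By Grönwall's inequality the endpoints move arbitrarily little. By the Lie–Trotter product formula, the flow of each piece is a uniform limit of compositions of flows of spanning fields. These compositions lie in $G$. ∎

A *shear* is a pair $(Z,y)$, consisting of a nowhere-zero vector field and a smooth map $y:V\to\mathbb R^r$, such that $Z(y)=0$ and $f(y)Z\in\mathfrak g$ for every smooth $f$.

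**Lemma 2:** *(i) Let $S,T\in\mathcal S$ cross. Put $A=S\setminus T$, $B=S\cap T$, $C=T\setminus S$ and $U=S\cup T$, and pick $i\in A$, $j\in B$, $k\in C$. Let $y$ list the logarithms of*

$$t_0=\frac{x_ix_k}{x_jx_U},\qquad t_l=\begin{cases}x_l/x_i&l\in A\setminus\{i\},\\ x_l/x_j&l\in B\setminus\{j\},\\ x_l/x_k&l\in C\setminus\{k\},\end{cases}$$

*and let $Z=(x_T1_S-x_S1_T)/x_U$. Then $(Z,y)$ is a shear, and $y$ has rank $|U|-2$ everywhere.*

*(ii) If $N\in\mathcal S$ and $S\in\mathcal S\setminus\{N\}$, then $Z=1_S$ and the log-odds within $S$ form a shear.*

We begin with (i). Updates on $S$ or $T$ preserve $x_U$ and multiply each $t$-coordinate by a constant. Together they realise every translation of $y$, which gives the rank. The fields $1_S$ and $1_T$ preserve $x_ix_k/x_j$ and each $t_l$, and $Z(x_U)=0$. Hence $Z(y)=0$.

These updates also preserve $Z$. Indeed, for $X=X_{S,a}$ and $\sigma=\sum_{l\in B}x_l(a_l-\bar a)$,

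$$[X,Z]=\left(\frac{X(x_T)}{x_U}+Z(\bar a)\right)1_S=\left(\frac\sigma{x_U}-\frac\sigma{x_U}\right)1_S=0,$$

and the same holds for $T$. Next put $R=x_Ax_C/(x_Bx_U)$. Then

$$[X_{S,1_A},X_{T,1_C}]\underset{(1)}{=}\frac{x_Ax_Bx_C}{x_Sx_T}\left(\frac{1_S}{x_S}-\frac{1_T}{x_T}\right)\underset{(2)}{=}\frac{R}{(1+R)^2}\,Z.$$

Step (1) uses the derivative of $\bar a$ from Proposition 1. Step (2) uses $x_Sx_T=x_Ax_C+x_Bx_U$.

Let $\mathcal F$ be the closed space of smooth functions $f(t)$ with $fZ\in\mathfrak g$. We have shown that it is invariant under rescaling each coordinate of $t$ by a positive constant. It contains $R/(1+R)^2$, where

$$R=t_0\,\frac{\big(1+\sum_{A\setminus\{i\}}t_l\big)\big(1+\sum_{C\setminus\{k\}}t_l\big)}{1+\sum_{B\setminus\{j\}}t_l}.$$

Differentiate with respect to the scale factors and let them tend to 0. This shows that $\mathcal F$ contains every monomial that occurs in the Taylor series at $t=0$ of $R/(1+R)^2=\sum_{q\ge1}(-1)^{q-1}qR^q$. The monomial $t_0^q\prod t_l^{e_l}$ occurs whenever $q>\sum e_l$.

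So $\mathcal F$ contains $t_0$ times every polynomial in $t_0$ and the products $t_0t_l$. These are global coordinates on the positive orthant. By the Weierstrass theorem with derivatives, $\mathcal F$ contains every smooth function.

For (ii), $G$ contains all translations of $V$. Pick $i\in S$ and put $t_l=x_l/x_i$ for $l\in S\setminus\{i\}$. On $V$ we have $X_{N,1_{\{i\}}}-X_{S,1_{\{i\}}}=1_S/(1+\sum t_l)$. Every monomial occurs in the series of $1/(1+\sum t_l)$, so the same argument applies. ∎

The next lemma says when the maps $y$ of type (i) determine the odds. The *crossing graph* of a family of sets joins two members when they cross.

**Lemma 3:** *Let $\mathcal Q\subseteq\mathcal S$ have at least two members and a connected crossing graph. Fix $\theta$, and let $\rho\in\mathbb R^n$ be nonconstant on $\bigcup\mathcal Q$. Suppose that $y(\theta+\rho)=y(\theta)$ for every crossing pair in $\mathcal Q$, or that $dy(\theta)\rho=0$ for every such pair. Then the crossing graph is a path with fewer than $|\bigcup\mathcal Q|$ vertices.*

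Define a mean of $\rho$ over a set $U$ by $\mu(U)=\ln(\sum_Ux_le^{\rho_l}/x_U)$ in the first case, and by $\mu(U)=\sum_Ux_l\rho_l/x_U$ in the second. For each crossing pair, the hypothesis says that $\rho$ takes constant values $\rho(A),\rho(B),\rho(C)$ on the three parts, and that

$$\rho(A)+\rho(C)-\rho(B)=\mu(S\cup T).\tag{$*$}$$

If $\rho(B)$ is a smallest of the three values, the left side is at least the largest, so all three are equal. The same follows if $\rho(B)$ is a largest. Thus the three values are either equal or strictly monotone.

If $\rho$ were constant on one member of $\mathcal Q$, connectivity would make it constant on $\bigcup\mathcal Q$. So it takes exactly two values on each member $S$, splitting it into a lower part $S^-$ and an upper part $S^+$. Any $T\in\mathcal Q$ that crosses $S$ is either a *successor*, with $T^-=S^+$, or a *predecessor*, with $T^+=S^-$.

Suppose $S$ has two successors. They share their lower part, so they cannot cross, and hence they are nested: $T\subsetneq T'$. They then have the same upper value, and $(*)$ gives $\mu(S\cup T)=\mu(S\cup T')$. This is impossible, since the second set adds elements of maximal value to the first. Predecessors are unique for the same reason.

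Values increase along successors, so the graph is a path. If it has $k$ vertices, then $\rho$ takes $k+1$ values on $\bigcup\mathcal Q$. ∎

Index the finitely many shears of Lemma 2 as $(Z_\alpha,y_\alpha)$. Let $\mathcal A_\alpha$ be the algebra of smooth functions of $y_\alpha$. Fix a point $p$ whose weights $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, and let $W_\alpha=\{d\phi(p):\phi\in\mathcal A_\alpha\}$. Let $H\subseteq\mathrm{SL}(V)$ be generated by the *transvections*

$$v\longmapsto v-\langle k,v\rangle Z_\alpha(p),\qquad k\in W_\alpha.$$

We use a theorem of McLaughlin (*Some groups generated by transvections*, Arch. Math. 18, 1967). For a real vector space of dimension at least 2, it says that an irreducible group generated by full one-parameter groups of transvections is either the special linear group or the symplectic group of a nondegenerate alternating form.

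**Lemma 4:** *Suppose $\mathcal S$ has no cluster and no balance. Then $G$ is transitive on $V$, the maps $y_\alpha$ together form an injective immersion, and $H$ is irreducible. If $\mathcal S$ is not a ring, then $H=\mathrm{SL}(V)$.*

*Connectivity.* Let $\mathcal P=\mathcal S\setminus\{N\}$. It is nonempty, since otherwise every pair would be a cluster. Let $\mathcal C$ be a component of its crossing graph, and let $Q\in\mathcal S\setminus\mathcal C$. If $Q$ contains a member of $\mathcal C$, it contains every member crossing that one, and hence contains $\bigcup\mathcal C$. Otherwise $Q$ is disjoint from $\bigcup\mathcal C$ or lies strictly inside a member of $\mathcal C$.

So $\bigcup\mathcal C$ crosses no active set, and must equal $N$. It follows that a largest member of $\mathcal P$ belongs to every component. Therefore $\mathcal P$ covers $N$ and has a connected crossing graph.

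In the coordinates $w$, the fields $X_{S,a}$ give all vectors supported on $S$ with sum zero. By connectivity these span each tangent space. All orbits of $G$ are thus open, so there is only one.

*Immersion and spanning.* Having no balance means that the vectors $1_S$, $S\in\mathcal S$, span $\mathbb R^n$.

If $N\in\mathcal S$, consider the shears of type (ii). By connectivity their maps $y$ determine all log-odds linearly, and their directions span $V$.

If $N\notin\mathcal S$, consider those of type (i). Since $|\mathcal P|\ge n$, Lemma 3 shows that their maps $y$ form an injective immersion. By connectivity, the span of their directions contains every $1_S/x_S-1_T/x_T$ with $S,T\in\mathcal S$. These differences span the hyperplane $\sum x_iv_i=0$, which is a complement of $1_N$.

*Irreducibility.* Work at $p$, with the type of shear just selected. Let $L\ne0$ be an invariant subspace. Whenever $dy_\alpha$ does not vanish on $L$, we have $Z_\alpha\in L$. By the immersion property, this happens for some $\alpha$. We show that it then happens for all $\alpha$, so that $L=V$.

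In type (ii) this follows from connectivity, since $1_S$ is nonconstant on any $T$ that crosses $S$.

In type (i), it suffices to show that $dy_\beta(Z_\alpha)\ne0$ for distinct crossing pairs $\alpha=\{S,T\}$ and $\beta=\{T,Q\}$. Suppose not, and apply $(*)$ for the pair $\beta$ to $\rho=1_S/x_S-1_T/x_T$. This vector is nonconstant on $T$, so its values on $T\setminus Q$, $T\cap Q$ and $Q\setminus T$ are strictly monotone. Its minimum is attained exactly on $T\setminus S$, so $T\cap Q=T\cap S$. Then $(*)$ reads

$$\rho(Q\setminus T)-\frac1{x_S}=\frac1{x_{T\cup Q}}\left(\frac{x_{S\cap(T\cup Q)}}{x_S}-1\right).$$

Since $\rho$ is constant on $Q\setminus T$, that set is contained in $S$ or disjoint from it. In the first case $Q\subseteq S$ and the equation gives $x_Q=x_S$, so $Q=S$. In the second it gives $x_S=x_T+x_Q$. As $T$ and $Q$ intersect, this contradicts the choice of $p$.

*The symplectic alternative.* Suppose $H\ne\mathrm{SL}(V)$. By McLaughlin's theorem it preserves a symplectic form $\omega'$, which forces $W_\alpha=\mathbb R\,\omega'(Z_\alpha,\cdot)$ for every shear. By the rank in Lemma 2, every crossing pair has a union of size 3. So $\mathcal P$ is the edge set of a connected graph on $N$.

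Suppose three edges share a vertex. The three associated directions of type (i) are linearly dependent, so their spaces $W_\alpha$ span at most two dimensions. But the crossing graph of these edges is a triangle. By Lemma 3, those spaces annihilate only vectors that are constant on the four vertices, and so they span three dimensions. This contradiction shows that all degrees are at most 2, and $\mathcal S$ is a ring. ∎

We now pass from linear algebra at $p$ to vector fields. A *wave* is a family of members of $\mathfrak g$ of the form

$$Y(\lambda)=e^{\lambda\Phi}\left(\lambda^rv+\text{lower powers of }\lambda\right),\qquad\lambda\in\mathbb R.$$

The expression in parentheses is a polynomial in $\lambda$ whose coefficients are smooth vector fields. We call the function $\Phi$ the *phase*, the field $v$ the *leading term*, and $(d\Phi(p),v(p))$ the *symbol*. For $f,\phi\in\mathcal A_\alpha$, the bracket $[fe^{\lambda\phi}Z_\alpha,Y(\lambda)]$ is again a wave, with

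$$\text{phase }\ \Phi+\phi\qquad\text{and leading term }\ f\cdot\big(Z_\alpha(\Phi)\,v-v(\phi)\,Z_\alpha\big).\tag{$**$}$$

A symbol $(m,v)$ is *good* if $v\ne0$, $\langle m,v\rangle=0$, and $\langle m,Z_\alpha(p)\rangle\ne0$ for all $\alpha$. The group $H$ acts on pairs by $h\cdot(m,v)=(m\circ h^{-1},hv)$.

**Lemma 5:** *If $H$ is irreducible, then good symbols exist, and the closure of the set of good symbols is $H$-invariant.*

Let $(m,v)$ be a symbol with $\langle m,Z_\alpha\rangle\ne0$, and let $k\in W_\alpha$. In $(**)$, take $d\phi(p)=\langle m,Z_\alpha\rangle k$ and $f=1/\langle m,Z_\alpha\rangle$. The new symbol is

$$\big(m+\langle m,Z_\alpha\rangle k,\ \ v-\langle k,v\rangle Z_\alpha\big),$$

which is the image of $(m,v)$ under the transvection. If $(m,v)$ is good and $k$ is replaced by $sk$, the image is good for all but finitely many $s$. This proves invariance of the closure.

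For existence, the waves $e^{\lambda\phi}Z_\alpha$ supply symbols with $m\ne0$, $v\ne0$ and $\langle m,v\rangle=0$. Among all symbols with these properties, choose one for which $J=\{\beta:\langle m,Z_\beta\rangle=0\}$ is smallest.

If $J$ is nonempty, the $Z_\beta$ with $\beta\in J$ span a nonzero proper subspace, which cannot be invariant. So there are $\alpha\notin J$, $k\in W_\alpha$ and $\beta\in J$ with $\langle k,Z_\beta\rangle\ne0$. Applying a small multiple of $k$ removes $\beta$ from $J$ and adds nothing to it, a contradiction. ∎

With these lemmas in place, we can prove Theorem 1.

*Part (a).* Let $M$ be a cluster. Every active set contains $M$, lies inside it, or misses it. In each case, the new odds within $M$ depend only on the old odds within $M$. So priors that agree on these odds still agree after any attainable map. Some member of $\mathrm{SL}(V)$ violates this.

Let $m$ be a balance. An update changes $\sum m_i\ln w_i$ by $\sum_{i\in S}m_i\ln\ell_i$, whatever the prior. So attainable maps preserve agreement on this nonconstant function. Since $d\ge2$, two distinct priors agree on it, and an affine map of determinant 1 sends them to two priors that do not.

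*A common step for (b) and (c).* Let $Y$ be a wave with a good symbol, and let $f=\prod_\alpha f_\alpha$ with $f_\alpha\in\mathcal A_\alpha$. Bracket $Y$ with each $f_\alpha Z_\alpha$ in turn. By $(**)$, the resulting wave $Y_f$ has phase $\Phi$ and leading term $fcv$, where $c=\prod_\alpha Z_\alpha(\Phi)$ and $c(p)\ne0$.

Such products $f$ span a dense subspace of $C^\infty(V)$. To see this, note that by Lemma 4 the $y_\alpha$ jointly embed each closed ball. On that ball, any smooth function is a smooth function of the $y_\alpha$, and hence a limit of polynomials in them.

*Part (c).* Every family on three theories is a ring, so $d\ge3$. Then $H=\mathrm{SL}(V)$ is transitive on pairs of nonzero $m$ and $v$ with $\langle m,v\rangle=0$. By Lemma 5, good symbols are dense among these pairs.

Choose $\alpha$ and $\phi\in\mathcal A_\alpha$ with $k=d\phi(p)\ne0$. Choose $\beta$ and $\psi\in\mathcal A_\beta$ such that $k'=d\psi(p)$ does not annihilate $Z_\alpha$. Then $Z_\alpha$ and $Z_\beta$ are independent at $p$. Below, a subscript $\alpha$, $\beta$ or $v$ on a covector denotes its pairing with $Z_\alpha$, $Z_\beta$ or $v$ at $p$.

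Bracket a wave $Y$ with $e^{\lambda\phi}Z_\alpha$ and then with $e^{\lambda\psi}Z_\beta$, and call the leading term $v_1$. The opposite order gives a wave with the same phase and leading term $v_2$. By $(**)$, at $p$ and modulo $Z_\beta$,

$$\begin{aligned}v_1&\equiv(m_\beta+k_\beta)(m_\alpha v-k_vZ_\alpha),\\ v_2&\equiv(m_\alpha+k'_\alpha)m_\beta\,v-(m_\beta k_v-k'_vk_\beta)Z_\alpha.\end{aligned}$$

The determinant of these coefficients is

$$(m_\beta+k_\beta)(m_\alpha k'_vk_\beta+m_\beta k_vk'_\alpha).$$

Take $v\notin\operatorname{span}(Z_\alpha,Z_\beta)$ with $k_v\ne0$. Take $m$ annihilating $v$, with $m_\alpha=0$ and $m_\beta\notin\{0,-k_\beta\}$. The determinant is then nonzero. By density, some wave $Y$ with a good symbol has $v_1\wedge v_2\ne0$ at $p$.

Let $Y'$ be the result of the first order of brackets applied to $Y_f$, and let $Y''$ be the result of the second order applied to $Y$. For a bivector field $P$, write $(\operatorname{div}P)^j=\sum_i\partial_iP^{ij}$. Then

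$$[Y'(\lambda),Y''(-\lambda)]\underset{(1)}{=}\operatorname{div}\big(Y'(\lambda)\wedge Y''(-\lambda)\big)\underset{(2)}{=}\pm\lambda^{q}\operatorname{div}(fc\,v_1\wedge v_2)+\text{lower powers of }\lambda$$

for some $q$. Step (1) holds for any two divergence-free fields. In (2) the exponentials cancel, because the two waves have the same phase. A polynomial with values in $\mathfrak g$ has its coefficients in $\mathfrak g$. So, by density of the span of the products $f$, the bivector field $c\,v_1\wedge v_2$ belongs to

$$\mathcal B=\{P:\operatorname{div}(fP)\in\mathfrak g\text{ for all }f\in C^\infty(V)\}.$$

This is a $G$-invariant module over $C^\infty(V)$. It is also invariant under the Lie derivative along any $X\in\mathfrak g$, since

$$\operatorname{div}(f\,\mathcal L_XP)=[X,\operatorname{div}(fP)]-\operatorname{div}(X(f)P).$$

Take $X=\eta Z_\gamma$ for any shear $\gamma$ and any $\eta\in\mathcal A_\gamma$ with $\eta(p)=0$. This shows that the space of values of $\mathcal B$ at $p$ is invariant under the generators of the transvections, and so under $H$. That space is nonzero, and $\mathrm{SL}(V)$ is irreducible on $\Lambda^2V$, so it is all of $\Lambda^2V$. By transitivity of $G$, the same holds at every point.

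A partition of unity now puts every compactly supported bivector field in $\mathcal B$. Since $\mathfrak g$ is closed, it contains $\operatorname{div}P$ for every smooth $P$. By the Poincaré lemma, these are all the divergence-free fields.

Let $F$ preserve orientation and volume. The path $sF(0)+(F(s\theta)-F(0))/s$, $0\le s\le1$, joins $DF(0)$ to $F$ through such maps, and $\mathrm{SL}(V)$ is connected. So $F$ is attainable by Lemma 1.

Conversely, let $g_j\in G$ converge to a diffeomorphism $F$, and let $D$ be a closed ball. Eventually $g_j(D)$ lies in any given neighbourhood of $F(D)$. By stability of the degree, it also covers any given compact subset of the interior of $F(D)$, with the same degree as $F$. Hence $F$ preserves orientation and volume.

*Part (b).* If $n$ were even, $m_i=(-1)^i$ would be a balance. So $n$ is odd, and by Proposition 1 every member of $\mathfrak g$ is Hamiltonian. Let $\mathfrak p$ be the space of functions whose Hamiltonian fields lie in $\mathfrak g$. It is closed and $G$-invariant. It contains $\omega(X,X')$ for all $X,X'\in\mathfrak g$, since up to sign this is a Hamiltonian of $[X,X']$. In particular it is closed under Poisson brackets.

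Take a wave $Y$ with a good symbol. The shear directions span $V$, so we can choose $\alpha$ such that $\tilde c=c\,\omega(Z_\alpha,v)$ is nonzero at $p$. Then $\omega(Z_\alpha,Y_f(\lambda))=e^{\lambda\Phi}E_f(\lambda)$ lies in $\mathfrak p$, where $E_f$ is a polynomial in $\lambda$ with leading coefficient $f\tilde c$. Now

$$\begin{aligned}\{e^{\lambda\Phi}E_f(\lambda),\,e^{-\lambda\Phi}E_1(-\lambda)\}&\underset{(1)}{=}\lambda\{\Phi,E_f(\lambda)E_1(-\lambda)\}+\{E_f(\lambda),E_1(-\lambda)\}\\&\underset{(2)}{=}\pm\lambda^q\{\Phi,f\tilde c^{\,2}\}+\text{lower powers of }\lambda.\end{aligned}$$

Step (1) is the Leibniz rule with $\{\Phi,\Phi\}=0$, and (2) collects the top power. As before, $\{\Phi,f\tilde c^{\,2}\}\in\mathfrak p$ for every smooth $f$. Thus $\{\Phi,\eta\}\in\mathfrak p$ for every $\eta$ supported near $p$. By Lemma 5 and irreducibility, we can find $d$ such phases whose differentials at $p$ form a basis.

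Let $u$ be a compactly supported distribution that annihilates $\mathfrak p$. Near $p$, its derivatives along the Hamiltonian fields of these phases vanish, so $u$ is constant there. By transitivity of $G$ it is locally constant everywhere, and hence zero. The Hahn–Banach theorem gives $\mathfrak p=C^\infty(V)$.

The path used in (c), together with connectedness of the linear symplectic group, now shows that every diffeomorphism preserving $\omega$ is attainable. The converse is the Eliashberg–Gromov theorem: a diffeomorphism that is a locally uniform limit of symplectomorphisms is symplectic (McDuff and Salamon, *Introduction to Symplectic Topology*, §12.2). ∎

All of this freedom can come from the order of the data alone. Call a dataset *neutral* if, for each $S$, the likelihood vectors of its observations with active set $S$ multiply to a constant vector. When sorted by active set, a neutral dataset leaves every prior unchanged.

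**Theorem 2:** *Let $n\ge3$, and suppose $\mathcal S$ has no cluster and no balance. Then every attainable map is a limit of maps induced by neutral datasets. In particular, for every $\varepsilon>0$:*

*(i) Given finitely many distinct priors and a target for each, one neutral dataset takes every prior to within $\varepsilon$ of its target.*

*(ii) Suppose also that $\mathcal S$ is not a ring. Given a compact set of priors and target log-odds among any $n-1$ of the theories, one neutral dataset brings these log-odds within $\varepsilon$ of the target for every prior in the set.*

Call a finite combination $\sum_rc_r\,(g_r)_*X_{S_r,a_r}$ neutral if $\sum_{r:S_r=S}c_ra_r=0$ for each $S$. Its Lie–Trotter products come from neutral datasets, because the likelihoods in $g_r$ and $g_r^{-1}$ cancel.

For any finite combination $Y$ and any $g\in G$, the combination $g^*Y-Y$ is neutral. By the limit in Lemma 1, the closure of the neutral combinations contains every bracket of members of $\mathfrak g$. But every member of $\mathfrak g$ is such a bracket, with one factor a constant field: integrate its bivector potential, or its Hamiltonian, in that constant direction. So the proof of Lemma 1 can use neutral combinations throughout.

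For (i), perturb the targets to make them distinct. Cutting off a linear potential or Hamiltonian moves one point in any direction while fixing the other points. Orbits of tuples of distinct points are therefore open, and the space of such tuples is connected because $d\ge2$.

For (ii), use an affine map of determinant 1. It contracts the $n-2$ chosen log-odds coordinates towards the target and expands the remaining coordinate. ∎

**Tightness of Theorem 2:** Part (ii) cannot be extended to all $n$ theories, since that would shrink volume. Its assumption that $\mathcal S$ is not a ring cannot be dropped either.

**Counterexample:** Take five theories, with active sets $\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{5,1\}$. There is no cluster and no balance. The log-odds $\theta_1-\theta_2$ and $\theta_2-\theta_3$ have Poisson bracket $\pm1$, so they form a conjugate pair in some linear symplectic coordinates on $V$.

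Gromov's non-squeezing theorem (Invent. Math. 1985) says that no symplectomorphism maps a ball of radius $r$ into a cylinder over a disc of smaller radius in a conjugate coordinate plane. Every nonempty open set of priors contains a ball of some radius $r>0$. So no dataset, of any length, brings those two log-odds into a disc of radius less than $r$ for all of these priors.

Now allow theories 1 and 3 to be active together as well. There is still no cluster and no balance, and the family is no longer a ring. By Theorem 2, neutral data can bring any compact set of priors into arbitrarily close agreement on the odds among any four of the five theories.
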